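# A Short Analysis of Hardware-limited Task-based Quantizers via Nested Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hardware-limited task-based quantizer consists of an analog combiner, a bank of scalar quantizers and a digital matrix. For linear tasks and combiners with uncorrelated outputs, Bernardo, Zhu, Eldar and Evans gave a singular-vector design, a formula for its mean squared error (MSE), and a theorem asserting its optimality. Here, we give a short proof based on replacing the quantizers by random erasures with the same second moments. The problem then becomes an average of principal component problems. We prove the MSE formula for every zero-mean measurement distribution with nonsingular covariance and for arbitrary scalar quantizers. We prove optimality under the conditions that the original argument uses implicitly: two moment identities, and ordered distortion factors that do not depend on the combiner. These conditions hold for Gaussian measurements with Lloyd-Max quantizers. They cannot simply be omitted, since an exact example with uniform measurements shows that neither matrix need be optimal without them.

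## I. Introduction

Acquisition systems often measure a high-dimensional signal in order to estimate a few parameters. When only low-resolution scalar converters are available, it helps to combine the measurements before quantizing them. Shlezinger, Eldar and Rodrigues [1] studied the joint design of the analog and digital stages for dithered uniform quantizers that do not overload.

Bernardo, Zhu, Eldar and Evans [2] treated undithered Lloyd-Max quantizers, under the restriction that the quantizer inputs are uncorrelated. Their main result [2, Theorem 1] says that one should whiten the measurements and keep the leading right singular directions of the whitened task matrix. The proof sets up a generalized Bussgang decomposition and argues that its gain matrix is diagonal. It then computes the best linear decoder and optimizes the resulting trace with an inequality cited from [3].

The closest earlier results concern transform coding. Huang and Schultheiss [4] showed that the Karhunen-Loève transform is the best decorrelating transform for Gaussian vectors with Lloyd-Max quantizers. Goyal, Zhuang and Vetterli [5] proved its optimality among orthogonal transforms for Gaussian vectors with scale-invariant quantizers, including a short majorization argument credited to Telatar. Liberty, Padaki and Ingber [6] recently extended the majorization argument to Gaussian product quantization. For non-Gaussian vectors the transform can be suboptimal [7], and the Bussgang gain need not be diagonal [8].

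Here, we replace the quantizers by a device that either passes each input unchanged or erases it, with all erasures driven by one uniform random variable. This erasure pattern is the *nested dropout* of Rippel, Gelbart and Adams [9], who showed that it leads linear autoencoders to the principal components. The step we add, which to our knowledge is new, is that the quantized system has exactly the MSE of such an erasure system under the moment identities used in [2]. Our contributions are as follows:

- We derive the MSE formula of [2, Theorem 1] from a pointwise identity. It holds for any zero-mean distribution with nonsingular covariance and any scalar quantizers.
- We prove the optimality of both matrices at once, under the moment identities and the fixed, ordered distortion factors on which the proof in [2] relies. We verify these conditions for Gaussian measurements. The only spectral inequality needed is proved in one display.
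- We show that the optimality claims are false if read for arbitrary distributions, as the wording of [2] permits. In dimension at least two, only Gaussian measurements make the digital matrix optimal for all tasks and all quantizers with the centroid property.

Section II gives the model, and Section III states the results. Section IV examines non-Gaussian measurements, and Section V concludes. The whole proof of the main theorem is in Appendices A and B.

## II. Problem Formulation and Analysis Tools

### A. Setup and Assumptions

The measurement vector $\mathbf x\in\mathbb R^N$ has zero mean and nonsingular covariance $\boldsymbol\Sigma$. The task vector $\mathbf s\in\mathbb R^K$ has a linear conditional mean $\tilde{\mathbf s}=\mathbb E[\mathbf s\mid\mathbf x]=\boldsymbol\Gamma\mathbf x$. An analog combiner $\mathbf A\in\mathbb R^{P\times N}$, with $P\le N$, produces $\mathbf y=\mathbf A\mathbf x$. The $i$-th scalar quantizer outputs $z_i=Q_i(y_i)$, and the estimate of $\mathbf s$ is $\mathbf D\mathbf z$, where $\mathbf D\in\mathbb R^{K\times P}$. The quantizers are designed for their inputs, so they may change with $\mathbf A$.

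The total MSE is the constant $\mathbb E\|\mathbf s-\tilde{\mathbf s}\|^2$ plus the quantizer-dependent MSE

$$
J(\mathbf A,\mathbf D)=\mathbb E\|\boldsymbol\Gamma\mathbf x-\mathbf D\mathbf z\|^2. \tag{1}
$$

As in [2], we minimize (1) over the following combiners.

**Restriction 1.** The quantizer inputs are uncorrelated and have positive variances. That is, $\mathbf A\boldsymbol\Sigma\mathbf A^T$ is diagonal and nonsingular.

Lloyd-Max quantizers have the *centroid property* $\mathbb E[y_i\mid z_i]=z_i$. We need only two of its consequences:

$$
\mathbb E[z_i]=0,\qquad \mathbb E[(y_i-z_i)z_i]=0. \tag{2}
$$

For a Gaussian input, (2) also holds for the symmetric uniform quantizer with MSE-optimal step, which is used in the experiments of [2]. Its mean vanishes by symmetry. Since $cz_i$ lies on a rescaled grid, $c=1$ minimizes $\mathbb E(y_i-cz_i)^2$ over $c>0$, which gives the second identity.

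To identify the Lloyd-Max quantizer, we use the fact that a log-concave density has exactly one for each number of levels [10]. For a zero-mean Gaussian input, it is therefore the quantizer for $\mathcal N(0,1)$ scaled by the standard deviation.

### B. Analysis by Nested Erasures

**Definition 1.** The distortion factor of the $i$-th quantizer is

$$
\rho_i=\frac{\mathbb E(y_i-z_i)^2}{\mathbb E y_i^2}\quad (i\le P).
$$

For $i>P$ we set $\rho_i=1$.

The MSE (1) depends only on the second moments of $(\mathbf x,\mathbf z)$. We will use the identities

$$
\mathbb E[\mathbf xz_i]=(1-\rho_i)\,\mathbb E[\mathbf xy_i],\qquad
\mathbb E[z_iz_j]=(1-\rho_i)\,\mathbb E[y_iy_j]\qquad (i,j\le P). \tag{3}
$$

The original proof uses the same identities. With the gain $\mathbf B=\operatorname{diag}(1-\rho_i)$ and the distortion $\boldsymbol\eta=\mathbf z-\mathbf B\mathbf y$, they appear in [2, Appendix B] as $\mathbb E[\mathbf x\boldsymbol\eta^T]=\mathbf 0$ and $\mathbb E[\mathbf z\mathbf z^T]=\mathbb E[\mathbf z\mathbf y^T]$.

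Assume Restriction 1 and (3). Taking $j=i$ shows that $\rho_i\in[0,1]$. Let $\tau$ be uniform on $(0,1)$ and independent of $\mathbf x$, and put

$$
z_i'=y_i\,\mathbf 1\{\tau>\rho_i\}.
$$

Then (3) also holds with $\mathbf z'$ in place of $\mathbf z$. Indeed, $y_i$ survives with probability $1-\rho_i$, and for $i\ne j$ the moment $\mathbb E[z_i'z_j']$ is a multiple of $\mathbb E[y_iy_j]=0$. Consequently,

$$
J(\mathbf A,\mathbf D)=\mathbb E\|\tilde{\mathbf s}-\mathbf D\mathbf z'\|^2\qquad\text{for every }\mathbf D. \tag{4}
$$

## III. Main Results

We first verify the moment identities in the Gaussian case.

**Proposition 1.** *If $\mathbf x$ is Gaussian, $\mathbf A$ satisfies Restriction 1 and the quantizers satisfy (2), then (3) holds.*

*Proof.* See Appendix A.

Let $\tilde{\boldsymbol\Gamma}=\boldsymbol\Gamma\boldsymbol\Sigma^{1/2}$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\tilde{\boldsymbol\Gamma}\tilde{\boldsymbol\Gamma}^T$, which is the covariance of $\tilde{\mathbf s}$, and set $\lambda_j=0$ for $j>K$. Take an orthonormal basis $\mathbf v_1,\dots,\mathbf v_N$ of right singular vectors, with $\tilde{\boldsymbol\Gamma}^T\tilde{\boldsymbol\Gamma}\mathbf v_j=\lambda_j\mathbf v_j$. Writing $\mathbf V=[\mathbf v_1\cdots\mathbf v_P]$, the design of [2] is

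$$
\mathbf A^\circ=\mathbf V^T\boldsymbol\Sigma^{-1/2},\qquad \mathbf D^\circ=\tilde{\boldsymbol\Gamma}\mathbf V.
$$

It satisfies Restriction 1 because $\mathbf A^\circ\boldsymbol\Sigma(\mathbf A^\circ)^T=\mathbf I$.

**Theorem 1.** *In the model of Section II-A, the following hold.*

*(a) For any distribution of $\mathbf x$ and any scalar quantizers, with the distortion factors evaluated at $\mathbf A^\circ$,*

$$
J(\mathbf A^\circ,\mathbf D^\circ)=\sum_{j=1}^K\lambda_j\rho_j=
\begin{cases}
\sum_{j=1}^K\lambda_j\rho_j, & P\ge K,\\[2pt]
\sum_{j=1}^P\lambda_j\rho_j+\sum_{j=P+1}^K\lambda_j, & P<K.
\end{cases} \tag{5}
$$

*(b) Let $\mathbf A$ and its quantizers satisfy Restriction 1 and (3), with the branches numbered so that $\rho_1\le\dots\le\rho_P$. Then $J(\mathbf A,\mathbf D)\ge\sum_{j=1}^K\lambda_j\rho_j$ for every $\mathbf D$.*

*(c) Suppose that (3) holds, with the same $\rho_1\le\dots\le\rho_P$, for every $\mathbf A$ satisfying Restriction 1. Then $(\mathbf A^\circ,\mathbf D^\circ)$ minimizes $J$ over all such $\mathbf A$ and all $\mathbf D$, and the minimum is (5).*

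*The hypothesis of (c) holds for Gaussian $\mathbf x$ and Lloyd-Max quantizers with a common number of levels. More generally, it holds for Gaussian $\mathbf x$ and any fixed quantizers for $\mathcal N(0,1)$ that satisfy (2), numbered by increasing distortion factor and scaled to the standard deviations of their inputs.*

*Proof.* See Appendix B.

Parts (a) and (c) give all the conclusions of [2, Theorem 1]. Part (c) assumes nothing beyond what the original argument uses. That argument relies on (3) to compute the decoder. In [2, Appendix C], it then holds $\mathbf B$ fixed as $\mathbf A$ varies and pairs the $i$-th gain with the $i$-th largest eigenvalue. The ordering in (c) says that better quantizers serve stronger directions, and it is automatic when the distortion factors are equal.

The idea is clearest when all $P$ distortion factors equal $\rho$, as they do in the Gaussian model of [2]. Then either every input is erased or none is, and (4) reads

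$$
J(\mathbf A,\mathbf D)=\rho\,\mathbb E\|\tilde{\mathbf s}\|^2+(1-\rho)\,\mathbb E\|\tilde{\mathbf s}-\mathbf D\mathbf A\mathbf x\|^2. \tag{6}
$$

The design problem is thus the *unquantized* problem of best rank-$P$ approximation. This explains why the optimal matrices do not depend on the resolution. With unequal factors, (4) averages such problems over several ranks, and the principal components solve all of them simultaneously.

The proof in [2] optimizes in two stages: it solves for the decoder and then minimizes a weighted trace over combiners. An adaptation of the transform coding arguments [4]–[6] has the same two stages, with majorization available for the second. Identity (4) removes both. We never solve for the decoder, and we never normalize or factor a competing combiner.

What remains is the classical bound of Eckart and Young [11] and Fan [12] on the distance to a subspace. Its standard proof is included in Appendix B. The average over $\tau$ takes the place of the summation by parts that usually turns this bound into a weighted one.

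## IV. Non-Gaussian Measurements

### A. An Exact Counterexample

The statement of [2, Theorem 1] carries no assumption on the shape of the distribution. In that generality its optimality claims are false, even for independent log-concave measurements.

**Proposition 2.** *Let $\mathbf x$ be uniform on $[-1,1]^2$, let $K=P=2$, and let*

$$
\mathbf s=\boldsymbol\Gamma\mathbf x,\qquad \boldsymbol\Gamma=\begin{bmatrix}4&2\\-1&2\end{bmatrix}.
$$

*With two-level Lloyd-Max quantizers,*

$$
J(\mathbf I,\boldsymbol\Gamma)=\frac{1200}{576}\;<\;\min_{\mathbf D}J(\mathbf A^\circ,\mathbf D)=\frac{1375}{576}\;<\;J(\mathbf A^\circ,\mathbf D^\circ)=\frac{1420}{576}.
$$

*Proof.* See Appendix C.

The combiner $\mathbf I$ satisfies Restriction 1. Hence $\mathbf A^\circ$ is not the best combiner, and $\mathbf D^\circ$ is not the best decoder for $\mathbf A^\circ$. Two steps of [2] fail here. At $\mathbf A^\circ$ we have $\mathbb E[y_2z_1]\ne0$, so the Bussgang gain is not diagonal. Also, the distortion factors change from $1/4$ at $\mathbf I$ to $71/240$ at $\mathbf A^\circ$.

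### B. Necessity of the Gaussian Assumption for Centroid Quantizers

The only property of Lloyd-Max quantizers invoked in the proofs of [2] is the centroid property. For that class of quantizers, the Gaussian case of Theorem 1 has a converse.

**Proposition 3.** *Let $N\ge2$ and $K=P=2$. Suppose that $\mathbf D^\circ$ minimizes $J(\mathbf A^\circ,\cdot)$ for every $\boldsymbol\Gamma$ and every pair of quantizers that have the centroid property and at most two interval cells. Then $\mathbf x$ is Gaussian.*

*Proof.* See Appendix D.

The thresholds in Proposition 3 are arbitrary. The proposition does not exclude other distributions for narrower classes of quantizers, and Theorem 1(c) applies whenever its hypothesis holds.

### C. Quadratic Tasks

The MSE formula is unaffected by these limitations. Let $\mathbf x$ be a nondegenerate Gaussian vector. The centered products $x_ix_j-\mathbb E[x_ix_j]$, $i\le j$, have nonsingular covariance, because no nonzero polynomial in $\mathbf x$ vanishes almost surely. Every centered quadratic form is linear in these products. Applying Theorem 1(a) to them proves the MSE formula for quadratic tasks in [2, Corollary 1]. We make no optimality claim for those tasks.

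## V. Conclusion

Under Restriction 1 and the moment identities (3), a linear decoder incurs the same MSE from scalar quantizers as from nested erasures. When the ordered distortion factors do not depend on the combiner, as for Gaussian measurements with Lloyd-Max quantizers, the optimality theorem of [2] follows by averaging the principal component bound. The MSE formula holds throughout the model of Section II-A, whereas optimality can fail for non-Gaussian measurements. We have not determined the best combiner in that case.

## Appendix A: Proof of Proposition 1

By (2), $\mathbb E[y_iz_i]=\mathbb Ez_i^2$, and so $\mathbb E(y_i-z_i)^2=\mathbb Ey_i^2-\mathbb Ez_i^2$. Therefore

$$
\mathbb E[y_iz_i]=\mathbb Ez_i^2=(1-\rho_i)\,\mathbb Ey_i^2.
$$

Put $\mathbf c=\mathbb E[\mathbf xy_i]/\mathbb Ey_i^2$. The zero-mean vector $\mathbf x-\mathbf cy_i$ is uncorrelated with $y_i$, hence independent of it by joint Gaussianity. Thus

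$$
\mathbb E[\mathbf xz_i]=\mathbf c\,\mathbb E[y_iz_i]=(1-\rho_i)\,\mathbb E[\mathbf xy_i].
$$

For $i\ne j$, the inputs $y_i$ and $y_j$ are likewise independent, so $\mathbb E[z_iz_j]=\mathbb Ez_i\,\mathbb Ez_j=0$. ∎

## Appendix B: Proof of Theorem 1

**(a)** Define $y_j=\mathbf v_j^T\boldsymbol\Sigma^{-1/2}\mathbf x$ for all $j\le N$, and set $z_j=0$ for $j>P$. Each $y_j$ has unit variance, so $\mathbb E(y_j-z_j)^2=\rho_j$. The vectors $\tilde{\boldsymbol\Gamma}\mathbf v_j$ are orthogonal with squared norms $\lambda_j$. Hence, pointwise,

$$
\|\tilde{\mathbf s}-\mathbf D^\circ\mathbf z\|^2=\Big\|\sum_{j=1}^N(y_j-z_j)\,\tilde{\boldsymbol\Gamma}\mathbf v_j\Big\|^2=\sum_{j=1}^N\lambda_j(y_j-z_j)^2.
$$

Taking expectations gives (5), since $\lambda_j=0$ for $j>\min(K,N)$.

**(b)** We first show that every subspace $L\subseteq\mathbb R^K$ of dimension at most $k$ satisfies

$$
\mathbb E\operatorname{dist}(\tilde{\mathbf s},L)^2\ge\sum_{j>k}\lambda_j. \tag{7}
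$$

Take an orthonormal eigenbasis of the covariance of $\tilde{\mathbf s}$, and let $t_j$ be the squared length of the projection of its $j$-th vector onto $L$. Then $0\le t_j\le1$ and $\sum_jt_j=\dim L\le k$. The left side of (7) equals $\sum_j\lambda_j(1-t_j)$, and

$$
\sum_j\lambda_jt_j\le k\lambda_{k+1}+\sum_j(\lambda_j-\lambda_{k+1})t_j\le\sum_{j\le k}\lambda_j.
$$

The last step uses $t_j\le1$ for $j\le k$ and drops the nonpositive terms with $j>k$. This proves (7).

Now condition on $\tau$ in (4). The surviving inputs are $y_1,\dots,y_k$, where $k=\#\{i:\rho_i<\tau\}$. Thus $\mathbf D\mathbf z'$ lies in the span of the first $k$ columns of $\mathbf D$, while the law of $\tilde{\mathbf s}$ is unchanged. Since $j>k$ exactly when $\tau\le\rho_j$, inequality (7) gives

$$
J(\mathbf A,\mathbf D)\ge\mathbb E\sum_{j=1}^K\lambda_j\mathbf 1\{\tau\le\rho_j\}=\sum_{j=1}^K\lambda_j\rho_j.
$$

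**(c)** The bound in (b) is now the same for every combiner, and $(\mathbf A^\circ,\mathbf D^\circ)$ attains it by (a).

Finally, for Gaussian $\mathbf x$, Proposition 1 gives (3). Every normalized input is $\mathcal N(0,1)$, so the distortion factors of the scaled quantizers do not depend on $\mathbf A$. ∎

## Appendix C: Proof of Proposition 2

Every nonzero linear form $y$ in $\mathbf x$ has a symmetric log-concave density, being uniform or a sum of two independent uniforms. Its two-level Lloyd-Max quantizer is therefore $(\mathbb E|y|)\operatorname{sgn}y$, with distortion factor $1-(\mathbb E|y|)^2/\mathbb Ey^2$.

For $\mathbf A=\mathbf I$, the two quantization errors are independent, with mean zero and variance $1/12$. Hence $J(\mathbf I,\boldsymbol\Gamma)=\|\boldsymbol\Gamma\|_F^2/12=25/12=1200/576$.

Since $\boldsymbol\Sigma=\mathbf I/3$ and the rows of $\boldsymbol\Gamma$ are orthogonal, $(\lambda_1,\lambda_2)=(20/3,5/3)$. The outputs of $\mathbf A^\circ$ are multiples of $u_1=2x_1+x_2$ and $u_2=-x_1+2x_2$. Let $b_i=\operatorname{sgn}u_i$ and $\mathbf m_i=\mathbb E[\mathbf xb_i]$. Integration over $x_1$ gives

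$$
\mathbb E[b_1\mid x_2]=\frac{x_2}{2},\qquad \mathbb E[x_1b_1\mid x_2]=\frac12-\frac{x_2^2}{8},
$$

so $\mathbf m_1=(11,4)^T/24$. In particular, $\mathbb E[u_2b_1]=-1/8\neq0$. The rotation $(x_1,x_2)\mapsto(x_2,-x_1)$ preserves the law of $\mathbf x$ and sends $(u_1,u_2)$ to $(u_2,-u_1)$. It follows that $\mathbf m_2=(-4,11)^T/24$ and $\mathbb E[b_1b_2]=0$.

We have $\mathbb E|u_i|=\mathbb E[u_ib_i]=13/12$ and $\mathbb Eu_i^2=5/3$, so $\rho_1=\rho_2=71/240$. By Theorem 1(a),

$$
J(\mathbf A^\circ,\mathbf D^\circ)=\frac{25}{3}\cdot\frac{71}{240}=\frac{1420}{576}.
$$

The variables $b_1,b_2$ are orthonormal and have the same span as $z_1,z_2$. Moreover, $\boldsymbol\Gamma\mathbf m_1=(52,-3)^T/24$ and $\boldsymbol\Gamma\mathbf m_2=(6,26)^T/24$. Orthogonal projection onto this span gives

$$
\min_{\mathbf D}J(\mathbf A^\circ,\mathbf D)=\frac{25}{3}-\|\boldsymbol\Gamma\mathbf m_1\|^2-\|\boldsymbol\Gamma\mathbf m_2\|^2=\frac{4800-2713-712}{576}=\frac{1375}{576}.\qquad∎
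$$

## Appendix D: Proof of Proposition 3

We use the Kac-Bernstein theorem [13]: if $X$ and $Y$ are independent, and $X+Y$ and $X-Y$ are also independent, then $X$ and $Y$ are Gaussian.

Take any orthonormal pair $\mathbf v_1,\mathbf v_2$, and choose $\boldsymbol\Gamma$ so that $\tilde{\boldsymbol\Gamma}$ has rows $2\mathbf v_1^T$ and $\mathbf v_2^T$. Then $y_i=\mathbf v_i^T\boldsymbol\Sigma^{-1/2}\mathbf x$, $\tilde{\mathbf s}=(2y_1,y_2)^T$ and $\mathbf D^\circ=\operatorname{diag}(2,1)$. Optimality with respect to the $(2,1)$ entry of $\mathbf D$ gives

$$
\mathbb E[(y_2-z_2)z_1]=0.
$$

The one-cell quantizer $z_2=0$ shows that $\mathbb E[y_2z_1]=0$. Hence $\mathbb E[z_1z_2]=0$ for every permitted pair of quantizers.

Choose thresholds $\theta_i$ with $0<\Pr(y_i>\theta_i)<1$. The centroid quantizer with threshold $\theta_i$ outputs a nonzero multiple of $\mathbf 1\{y_i>\theta_i\}-\Pr(y_i>\theta_i)$. The events $\{y_1>\theta_1\}$ and $\{y_2>\theta_2\}$ are therefore independent. The same is trivially true for all other thresholds, so $y_1$ and $y_2$ are independent.

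Applying this conclusion to the orthonormal pair $(\mathbf v_1\pm\mathbf v_2)/\sqrt2$ shows that $y_1+y_2$ and $y_1-y_2$ are independent. Thus $y_1$ is Gaussian. As $\mathbf v_1$ was an arbitrary unit vector, $\mathbf x$ is Gaussian. ∎
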